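\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}^{\pi}}

\title{Elementary proofs for reinforcement learning with Banach space reward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional reinforcement learning evaluates a policy through the whole law of its return. Lee and Kosorok proved that the distributional Bellman operator is a contraction when rewards lie in a separable Banach space, and that the returns can be approximated through a Euclidean space. This paper gives shorter, self-contained proofs of both results in their full generality. The contraction follows from one substitution in a fixed test function, without couplings, measurable selection, duality, or lemmas on the metric. The approximation follows from an explicit average over a finite net, which replaces both a factorization through $C[0,1]$ and the projection that follows it. The resulting Euclidean representation is bounded, and the map back to the Banach space is linear.
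\end{abstract}

\section{Introduction}
\label{s:intro}

In many sequential decision problems, the outcome of an action is a vector, a curve, or an image. A treatment may change several clinical measurements at once, and the value of a treatment rule may depend on their joint tail behavior. Distributional reinforcement learning addresses such problems by computing the law of the discounted return, usually by iterating the distributional Bellman operator. Two facts support this approach: the iteration converges, and the return can be represented accurately with finitely many coordinates.

For scalar rewards, Bellemare, Dabney, and Munos \cite{BDM} showed that the operator contracts a maximal Wasserstein distance, in the tradition of R\"osler's contraction method \cite{Rosler}. Zhang et al.\ \cite{Zhang} treated Euclidean rewards. Lee and Kosorok established the contraction for rewards in a separable Banach space \cite[Theorem 4.3]{LK}. This is their main theorem, and they paired it with a Euclidean approximation of the returns \cite[Theorems 3.1 and 3.2]{LK}.

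Existing proofs of the contraction mostly follow one of two routes. The first runs two returns through the same transition and couples their continuations optimally; see \cite[Proposition 4.15]{BDR} and, for measurable state spaces, \cite[Proposition 2]{Ozsoy}. This is the shortest earlier argument known to us, but in the setting of \cite{LK} it rests on three substantial facts. Optimal couplings must exist. They must be chosen measurably over a possibly uncountable set of states, as in \cite[Corollary 5.22]{Villani}. Finally, Kantorovich--Rubinstein duality is needed to reach the statement of \cite{LK}, which is formulated with Lipschitz test functions.

The second route first determines how the distance behaves under translation, scaling, and mixing, and then combines these properties \cite{BDR,Zhang,DT}. Lee and Kosorok follow it using test functions. The underlying observation, that a class of test functions can be stable under shifts and rescaling, goes back at least to Zolotarev \cite{Zolotarev}. It is also applied to pairs of Kantorovich potentials by Wu, Uehara, and Sun \cite{Wu}; see the exposition in \cite[Appendix B]{Kuang}.

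Our contraction proof uses this same observation and is closest to these test-function arguments. We apply it to one fixed function, inside the integral that defines the operator. The intermediate properties of the distance are then never needed, and all that remains is to bound an average by a supremum.

For the approximation, we use a different argument from \cite{LK}. The proof there imports a theorem of Kosorok \cite{Kosorok}, which approximates the identity on a compact set through a finite-dimensional subspace of $C[0,1]$. That theorem gives no control away from the compact set, so a nearest-point projection is added and its error is estimated. We instead adapt the classical Schauder projection of fixed point theory \cite{Schauder,LS} so that a single error bound holds on the whole space.

The rest of the article is arranged in four sections. Section~\ref{s:setting} fixes the model and the distance. Section~\ref{s:method} states the approximation theorems and constructs the approximating maps. Section~\ref{s:theory} states and proves the contraction theorem, and then proves the approximation theorems. Section~\ref{s:discussion} describes what has been simplified and the limits of the arguments.

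\section{Setting}
\label{s:setting}

Let $(\B,\|\cdot\|)$ be a real Banach space. All rewards and returns take values in a closed separable subspace $\B_0$, which may be $\B$ itself. Let $\X$ be the measurable space of feasible state-action pairs $x=(s,a)$. Fix a policy $\pi$ and a discount factor $0\le\gamma<1$.

From the pair $x$, the process moves to a state $S'\sim P(\cdot\mid s,a)$, receives a random reward $R$ whose law may depend on $(s,a,S')$, and selects $A'\sim\pi(\cdot\mid S')$. We write $X'=(S',A')\in\X$ and let the probability kernel $K(x;dr,dx')$ denote the joint law of $(R,X')$. No other feature of the model is used. When the series converges almost surely, the return is
\[
Z^\pi(x)=\sum_{t=0}^{\infty}\gamma^tR_t,
\qquad X_0=x,\qquad (R_t,X_{t+1})\sim K(X_t;\cdot).
\]

A \emph{value distribution} $V$ assigns to each $x\in\X$ a $\B_0$-valued random variable $V(x)$, of which only the law matters. As usual, this law is measurable in $x$, so that $V(X')$ is meaningful. Let $L$ be the set of functions $f:\B\to\R$ with Lipschitz constant at most $1$. Let $L_b$ consist of the bounded members of $L$, with no common bound imposed. We work with the following two objects.

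\begin{enumerate}[label=(\roman*)]
\item The distributional Bellman operator $\T$. The variable $\T V(x)$ has the law of $R+\gamma V(X')$, where the continuation is drawn afresh given $(R,X')$. Equivalently, for every bounded Borel function $f$,
\begin{equation}
\label{eq:bellman}
Ef\big(\T V(x)\big)=\int Ef\big(r+\gamma V(x')\big)\,K(x;dr,dx').
\end{equation}
The integrand is measurable because addition is jointly measurable on the separable space $\B_0$.

\item The $1$-Wasserstein distance in its test-function form, and its maximal version:
\begin{equation}
\label{eq:distance}
d(Y_1,Y_2)=\sup_{f\in L_b}\big|Ef(Y_1)-Ef(Y_2)\big|,
\qquad
\bar d(V_1,V_2)=\sup_{x\in\X}d\big(V_1(x),V_2(x)\big).
\end{equation}
Both may be infinite, and we use the convention $0\cdot\infty=0$.
\end{enumerate}

\begin{remark}
In the notation of \cite{LK}, $V_j$ is $V_j^*$, $\T V_j$ is $Z_j^*$, and $d$ is $d_{BL_1^*}$. The last is written there as a supremum over $L$ without absolute values, which gives the same quantity. Indeed, $L=-L$, and the truncations $f_n=(f\wedge n)\vee(-n)\in L_b$ of $f\in L$ satisfy $Ef_n(Y)\to Ef(Y)$ whenever $Ef(Y)$ is defined. The form \eqref{eq:distance} makes sense without any moment assumption.
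\end{remark}

\section{Method}
\label{s:method}

This section states the two approximation results and then gives explicit formulas for the maps that appear in the second.

\subsection{Approximation of returns}
\label{s:method-statements}

Let $\mathcal H\subset\X$ be the set of state-action pairs of interest, and abbreviate $Z^\pi$ to $Z$. The two assumptions below are those of \cite{LK}. The first is uniform integrability.

\begin{assumption}
\label{a:ui}
For every $\epsilon>0$ there is $0<M<\infty$ such that
\[
\sup_{x\in\mathcal H}E\big[\|Z(x)\|\,1\{\|Z(x)\|>M\}\big]\le\epsilon.
\]
\end{assumption}

It allows the return to be confined to a bounded set, such as a hypercube when $\B$ is Euclidean. The next statement is \cite[Theorem 3.1]{LK} with $\epsilon$ in place of $2\epsilon$. Like the original, it presupposes that nearest points can be selected. We prove it in Section~\ref{s:theory-cube}.

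\begin{theorem}
\label{t:cube}
Let $\epsilon$ and $M$ be as in Assumption~\ref{a:ui}, and let $A_\epsilon\subset\B$ be a closed set containing $\{z:\|z\|\le M\}$. If $\tilde Z_\epsilon(x)$ is a nearest point of $A_\epsilon$ to $Z(x)$, chosen measurably, then
\[
\sup_{x\in\mathcal H}\,\sup_{f\in L}E\big|f(Z(x))-f(\tilde Z_\epsilon(x))\big|\le\epsilon.
\]
\end{theorem}

Reduction to finitely many coordinates also uses uniform tightness.

\begin{assumption}
\label{a:tight}
For every $\eta>0$ there is a compact $C\subset\B$ such that
\[
\sup_{x\in\mathcal H}P\big(Z(x)\notin C\big)<\eta.
\]
\end{assumption}

The following theorem is proved in Section~\ref{s:theory-banach}.

\begin{theorem}
\label{t:approx}
Under Assumptions~\ref{a:ui} and~\ref{a:tight}, for every $\delta>0$ there are a compact set $A_\delta\subset\B_0$, an integer $k$, a continuous map $F_\delta:\B\to[0,1]^k$, and a linear map $J_\delta:\R^k\to\B_0$ such that $J_\delta F_\delta(\B)\subset A_\delta$ and $Z_\delta(x)=J_\delta F_\delta(Z(x))$ satisfies
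\[
\sup_{x\in\mathcal H}\,\sup_{f\in L}E\big|f(Z(x))-f(Z_\delta(x))\big|
\le\sup_{x\in\mathcal H}E\|Z(x)-Z_\delta(x)\|<\delta.
\]
\end{theorem}

This contains \cite[Theorem 3.2]{LK}, which asks for a Lipschitz $J_\delta$ and bounds the error after $Z_\delta(x)$ is projected onto $A_\delta$. A linear map on $\R^k$ is Lipschitz, and our $Z_\delta(x)$ already lies in $A_\delta$, so it is its own projection.

\subsection{Construction based on a finite net}
\label{s:method-net}

Given $\epsilon>0$ and a finite nonempty set $N=\{z_1,\dots,z_k\}\subset\B_0$, define for $z\in\B$
\[
\rho(z)=\min_{1\le i\le k}\|z-z_i\|,
\qquad
w_i(z)=\max\big\{0,\ \rho(z)+\epsilon-\|z-z_i\|\big\}.
\]
Thus $z_i$ receives positive weight only when its distance from $z$ is within $\epsilon$ of the minimum. A nearest $z_i$ receives weight $\epsilon$, so the weights never all vanish. Put
\begin{equation}
\label{eq:maps}
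F(z)=\frac{(w_1(z),\dots,w_k(z))}{w_1(z)+\dots+w_k(z)},
\qquad
J(t)=\sum_{i=1}^k t_iz_i .
\end{equation}
Then $F$ maps all of $\B$ continuously into the probability simplex $\Delta\subset[0,1]^k$, and $J$ is linear.

The classical Schauder projection uses the same formula without the term $\rho(z)$, and is defined only within distance $\epsilon$ of $N$. With this term, no extension of the map is needed.

\section{Theory}
\label{s:theory}

\subsection{Contraction of the Distributional Bellman Operator}
\label{s:theory-contraction}

We now prove the main theorem, \cite[Theorem 4.3]{LK}, directly from the definitions \eqref{eq:bellman} and \eqref{eq:distance}.

\begin{theorem}
\label{t:contraction}
For any two value distributions $V_1$ and $V_2$,
\[
\bar d(\T V_1,\T V_2)\le\gamma\,\bar d(V_1,V_2).
\]
\end{theorem}

\begin{proof}
If $\gamma=0$, both updates have the law of $R$. Let $\gamma>0$, and fix $x\in\X$ and $f\in L_b$. For each $r$, the function $f_r(z)=f(r+\gamma z)/\gamma$ is again bounded and $1$-Lipschitz. By \eqref{eq:bellman},
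\[
Ef\big(\T V_1(x)\big)-Ef\big(\T V_2(x)\big)
=\gamma\int\Big[Ef_r\big(V_1(x')\big)-Ef_r\big(V_2(x')\big)\Big]K(x;dr,dx').
\]
By \eqref{eq:distance}, the bracket is at most $\bar d(V_1,V_2)$ in absolute value at every $(r,x')$, and hence so is its average. Take the supremum over $f$ and $x$.
\end{proof}

\begin{remark}
The proof identifies the distributional contraction with the ordinary scalar one. Put $Q_V(x,f)=Ef(V(x))$ on $\X\times L_b$. Then $\bar d(V_1,V_2)=\|Q_{V_1}-Q_{V_2}\|_\infty$, and for $\gamma>0$ equation \eqref{eq:bellman} reads
\[
Q_{\T V}(x,f)=\gamma\,E\,Q_V(X',f_R).
\]
This is a scalar Bellman update with zero reward, in which the test function is carried along as part of the state. It is analogous to carrying the accumulated reward in the state, as is done in risk-sensitive control \cite{BO,Pires}.
\end{remark}

Since the fixed point is known in advance, convergence of policy evaluation follows without proving that any space of laws is complete.

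\begin{corollary}
Suppose that $Z^\pi(x)$ is defined for all $x\in\X$, and that $V$ is a value distribution with $c=\sup_{x\in\X}\big(E\|V(x)\|+E\|Z^\pi(x)\|\big)<\infty$. Then
\[
\bar d\big((\T)^nV,Z^\pi\big)\le c\,\gamma^n\qquad\text{for all }n\ge1.
\]
\end{corollary}

\begin{proof}
The Markov property gives $\T Z^\pi=Z^\pi$ in law. Since $|f(z)-f(0)|\le\|z\|$ for $f\in L_b$, we have $\bar d(V,Z^\pi)\le c$. Apply Theorem~\ref{t:contraction} $n$ times.
\end{proof}

\subsection{Hypercube Approximation}
\label{s:theory-cube}

\begin{proof}[Proof of Theorem~\ref{t:cube}]
The distance from $z$ to $A_\epsilon$ is zero when $\|z\|\le M$, and it never exceeds $\|z\|$ because $0\in A_\epsilon$. Hence, for $f\in L$,
\[
\big|f(Z(x))-f(\tilde Z_\epsilon(x))\big|
\le\|Z(x)-\tilde Z_\epsilon(x)\|
\le\|Z(x)\|\,1\{\|Z(x)\|>M\}.
\]
Take expectations and use Assumption~\ref{a:ui}.
\end{proof}

\subsection{Euclidean Approximation in Banach Space}
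\label{s:theory-banach}

Before the proof, we illustrate the maps \eqref{eq:maps} in the smallest nontrivial case.

\begin{example}
Let $\B=\R$, $N=\{0,1\}$, and $0<\epsilon<1$. Then $JF(z)=0$ for $z\le(1-\epsilon)/2$ and $JF(z)=1$ for $z\ge(1+\epsilon)/2$, with a continuous transition in between. Thus $JF$ is rounding to $N$, with the jump smoothed out.
\end{example}

In any Banach space, this smoothing adds at most $\epsilon$ to the rounding error $\rho$. It therefore suffices to choose a net for which $\rho(Z(x))$ is small on average.

\begin{proof}[Proof of Theorem~\ref{t:approx}]
Let $\epsilon=\delta/5$. Take $M$ from Assumption~\ref{a:ui}, and then $C$ from Assumption~\ref{a:tight} with $\eta=\epsilon/M$. Choose a finite set $N\subset\B_0$ that contains $0$ and has a point within $\epsilon$ of each point of the compact set $C\cap\B_0$. Let $F_\delta=F$ and $J_\delta=J$ be given by \eqref{eq:maps}. The set $A_\delta=J(\Delta)$ is compact, lies in $\B_0$, and contains $JF(\B)$.

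For every $z$, the point $JF(z)$ is a convex combination of points $z_i$ with $\|z-z_i\|<\rho(z)+\epsilon$. Moreover, $\rho\le\epsilon$ on $C\cap\B_0$, and $\rho(z)\le\|z\|$ everywhere because $0\in N$. Consequently, for all $z\in\B_0$,
\[
\|z-JF(z)\|\le\rho(z)+\epsilon
\le2\epsilon+M\,1\{z\notin C\}+\|z\|\,1\{\|z\|>M\}.
\]
Setting $z=Z(x)$ and taking expectations gives $E\|Z(x)-Z_\delta(x)\|\le4\epsilon<\delta$, uniformly over $x\in\mathcal H$. The first inequality of the theorem holds because every $f\in L$ is $1$-Lipschitz.
\end{proof}

\section{Discussion}
\label{s:discussion}

The theorems above are due to Lee and Kosorok, apart from the small improvements noted in Section~\ref{s:method-statements}. None of our proofs invokes a result from the bibliography.

For the contraction, the gain is the removal of steps from an argument whose mechanism was already known. The proof in \cite{LK} moves a supremum inside an integral, which tacitly requires the distance to be measurable in the next state. It then calls on a lemma about independent summands and a scaling identity, Lemmas 4.4 and 4.2(iii) there. Keeping the test function fixed removes all three steps. It also avoids the existence, selection, and duality theorems behind the coupling proof. That proof does retain one advantage: it covers Wasserstein distances of every order $p\ge1$ in their coupling form. Ours treats the distance in the theorem of \cite{LK}, and translating it into the coupling form requires duality, as it does there.

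For the approximation, the explicit formula \eqref{eq:maps} replaces the imported factorization theorem \cite[Theorem 4.5]{LK}, the subsequent projection, and the estimates for that projection. The formula cannot in general be replaced by a linear truncation. If $JF$ could always be taken to be a bounded linear operator, then applying the result to point masses on compact sets would give every separable Banach space the approximation property, contrary to Enflo's example \cite{Enflo}. The dimension $k$ in our construction is essentially a covering number and may be large; the theorem of \cite{LK} gives no bound on it either. Where a good basis is available, the expansions described there will usually be more economical for computation.

\end{document}
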